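# Online Influence Maximization in Non-Stationary Social Networks without the Greedy Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser who repeats a viral campaign wants to do as well as the best fixed set of $K$ seeds, even if the network is unknown and changes arbitrarily. When only the marginal gain of each seed is observed, existing algorithms either settle for a $1-1/e$ fraction of this benchmark or need about $N^K$ time stages on $N$ users. We show that neither sacrifice is necessary in subcritical networks, where the influence probabilities entering each user sum to at most $\theta<1$. For every fixed $K$, our algorithm OSB has weak regret $\tilde O(D(\sqrt{NT}+T^{4/5}))$ against the true optimum, where $T$ is the number of stages and $D$ bounds the spread of one seed. For $K\ge3$ and $N\le T\le N^5$, both terms are necessary. The threshold is sharp: at $\theta=1$, which includes the weighted cascade model, every algorithm needs $\Omega(N^K)$ stages. For growing budgets we obtain every fixed ratio below one, with regret polynomial in $K$, on subcritical linear threshold networks and on independent cascade networks that are subcritical in both directions.

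## I. Introduction

In viral marketing, a company gives its product to a few users and relies on them to spread the word. Influence maximization asks which $K$ users to pick [2]. The standard descriptions of the spread are the independent cascade (IC) and linear threshold (LT) models. Both need a graph and its influence probabilities as input. An advertiser usually has neither, and both may change during a campaign.

Bao, Wang, Wang, Wu and Lau [1] posed this as an adversarial bandit problem. In each time stage the advertiser selects seeds one by one and learns only how many new users each of them reaches. Their goal is small *weak regret*, the loss relative to the total spread $OPT$ of the best fixed seed set. Their algorithm RSB has a weaker guarantee: it earns $(1-1/e)OPT-O(\sqrt{TN\ln N})$. The factor $1-1/e$ can be removed by treating each seed set as an arm [3], but that guarantee is empty until $T$ exceeds roughly $N^K$.

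This paper determines how long it takes to learn the true optimum. The answer depends on the largest total influence probability $\theta$ entering a user.

- **Below the threshold, the greedy factor is unnecessary.** For fixed $K$ and $\theta<1$, the weak regret of our algorithm OSB is at most
$$3DK^{3/2}\sqrt{NT\ln N}+\tilde O(DT^{4/5}).$$
The first term has the order of RSB's bound. The second depends on $N$ only through logarithms. Thus $\tilde O(N)$ stages suffice for any fixed accuracy. The network may be directed, may contain hubs, and may be replaced entirely in every stage.
- **The rate is optimal.** For $K\ge3$ and $N\le T\le N^5$, every algorithm has weak regret $\Omega(\sqrt{NT}+T^{4/5})$, already with $D=2$.
- **The threshold is sharp.** At $\theta=1$, the weak regret can be $\Omega(D\min\{T,\sqrt{N^KT}\})$.
- **Large budgets allow every ratio below one.** On subcritical LT networks, and on IC networks that are subcritical in both directions, OSB earns $(1-\delta)OPT$ up to a sublinear regret that is polynomial in $K$ for fixed $\delta$.

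These results concern the number of stages. OSB takes time of order $N^K$ per stage, and its second regret term has large constants.

Sec. II reviews earlier work and Sec. III gives the model. Sec. IV describes OSB and Sec. V bounds its regret. Sec. VI presents the lower bounds, and Sec. VII concludes. The longer proofs are in the appendices.

## II. Related Work

### A. Influence Maximization with Bandit Optimization

Most regret bounds for online influence maximization assume a fixed network and richer feedback. Examples are the set of users reached by each seed [6] and the activation time of each user [7]. Khim, Jog and Loh [8] allow adversarial networks and use a scaled benchmark for multiple seeds.

RSB runs one bandit learner per seed position, as in [4], [5]. Pasteris *et al.* [9] obtain $(1-1/e)$-regret of order $\sqrt T$ from the total reward alone, for a class that contains coverage functions. Recent work on adversarial submodular bandits also studies approximate benchmarks [10], [11]. For this feedback, we know of no earlier bound against the true optimum that is nontrivial after $\tilde O(N)$ stages on all subcritical networks.

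### B. Multi-Armed Bandit with Non-Linear Rewards

Han, Wang and Chen [12] study rewards that apply a link function to a sum. Their minimax regret is $\tilde\Theta(\sqrt{N^dT})$ for polynomial links of degree $d<K$ and of order $\sqrt{N^KT}$ otherwise. Simchowitz, Jamieson and Recht [13] use parity constructions to hide a good $K$-set in Best-of-$K$ bandits. Our lower bounds combine that idea with the change-of-measure argument of [3]. Influence spread is a polynomial of degree up to $K$ in the seed indicators, so an upper bound based on degree alone would retain the factor $N^{K/2}$.

OSB borrows three offline ideas.

- Skowron and Faliszewski [14] approximate maximum coverage with bounded frequencies by searching a small pool of sets.
- Frequent sets and their borders come from itemset mining [15], where shadow inequalities bound the number of candidates [16].
- Truncating inclusion–exclusion with modified coefficients goes back to Linial and Nisan [17]. We use the classical Euler summation weights.

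In OSB, frequency is measured under the learner's own distribution rather than in the data. This is what lets it tolerate arbitrary changes of the network.

## III. Problem Model

There are $N\ge3$ users and a budget of $K$ seeds, with $2\le K\le N$. In stage $t=1,\dots,T$, edge $(n,u)$ has influence probability $p^t_{n,u}$. These numbers are unknown, arbitrary, and fixed in advance.

We use the live-edge description of cascades [2]. In the IC model, edges are live independently with their given probabilities. In the LT model, each user $u$ independently keeps at most one incoming edge, choosing $(n,u)$ with probability $p^t_{n,u}$. Different stages use independent live-edge graphs.

Let $R_t(n)$ be the set of users reachable from $n$ by live edges, including $n$. Let $A_t(u)=\{n:u\in R_t(n)\}$ be the set of users who can influence $u$. The spread of a seed set $S$ is
$$f_t(S)=\Big|\bigcup_{n\in S}R_t(n)\Big|.$$
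As in [1], $D$ is a known bound on the realized spread of one seed: $|R_t(n)|\le D$. The value $D=N$ is always valid.

In stage $t$ the agent plays a list $S_t$ of $K$ seeds, whose first $k$ entries form $S_t^{(1:k)}$. It observes only the marginal gains
$$f_t(S_t^{(1:k)})-f_t(S_t^{(1:k-1)}),\qquad k=1,\dots,K.$$
OSB fixes its list at the start of the stage. Our lower bounds also cover agents that choose each seed after seeing the earlier gains.

**Definition 1.** Let $OPT=\max_{|S|=K}\sum_t\mathbb E f_t(S)$ and $ALG=\sum_t\mathbb E f_t(S_t)$. The *weak regret* is $Reg(T)=OPT-ALG$.

**Definition 2.** Let $0<\theta<1$. The networks are *$\theta$-subcritical* if $\sum_np^t_{n,u}\le\theta$ for all $u,t$. They are *two-sided $\theta$-subcritical* if also $\sum_up^t_{n,u}\le\theta$ for all $n,t$.

In the weighted cascade model, $p^t_{n,u}$ is the inverse indegree of $u$. It lies exactly on the boundary $\theta=1$. The notation $\tilde O$ and $\tilde\Theta$ hides constants and powers of $\ln(NT)$ that depend on $K$ and $\theta$.

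## IV. OSB: Overlap-Aware Sequential Bandit Algorithm for Non-Stationary Social Networks

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $I_t(B)$ | number of users reached by every member of $B$ |
| $q_t$ | the agent's distribution on sets of $K$ users |
| $q_t[B]$ | probability that a set drawn from $q_t$ contains $B$ |
| $H_t$ | pool of users with large $q_t[n]$ |
| $\mathcal F_t,\ \partial\mathcal F_t$ | frequent sets and their border |
| $U_t$ | surrogate for the spread |
| $J,\ a_1,\dots,a_J$ | order and coefficients of inclusion–exclusion |
| $W$ | overlap parameter |

**Main Idea.** For nonempty $B$, define the *overlap* $I_t(B)=|\bigcap_{n\in B}R_t(n)|$. Inclusion–exclusion gives
$$f_t(S)=\sum_{\emptyset\ne B\subseteq S}(-1)^{|B|+1}I_t(B),\qquad I_t(B)=\sum_{\emptyset\ne Q\subseteq B}(-1)^{|Q|+1}f_t(Q).\tag{1}$$
By the second identity, playing a set in random order yields an unbiased estimate of every overlap inside it. However, estimating all overlaps in the network would incur variance of order $N^K$.

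OSB avoids this in two ways. Users that it seldom selects are redrawn independently, so they rarely overlap with other seeds. Among the remaining users, it estimates only the combinations that it often selects and the minimal combinations that it does not. Since $I_t(B)$ decreases as $B$ grows, these minimal combinations control every omitted term.

**Algorithm Steps.** The inputs include an integer $2\le J\le K$, coefficients $a_1,\dots,a_J\in[-1,1]$, and a number $W\ge K^J$. For exact weak regret we take $J=K$ and $a_j=(-1)^{j+1}$. Set
$$\epsilon=\Big(\frac{KW^{11}\ln N}{T}\Big)^{1/5},\qquad \gamma=\frac{\epsilon}{W},\qquad \beta=\frac{\epsilon^2}{W^3},$$
$$V=K^2D^2\big(2N+30W^{11}\epsilon^{-3}\big),\qquad \eta=\sqrt{\frac{K\ln N}{TV}}.$$
We assume $\epsilon\le1$. Otherwise our final bounds follow from $OPT\le KDT$.

The *pool* is $H_t=\{n:q_t[n]\ge\gamma\}$. Consider the nonempty sets $B\subseteq H_t$ with $|B|\le J$. Such a set is *frequent* if $q_t[B]\ge\beta$. It is a *border set* if it is not frequent but all its nonempty proper subsets are. These two families are $\mathcal F_t$ and $\partial\mathcal F_t$, and their union is $\mathcal C_t$.

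Put $c_B=a_{|B|}$ for frequent sets and $c_B=W$ for border sets. The surrogate is
$$U_t(S)=\sum_{n\in S\setminus H_t}f_t(\{n\})+\sum_{B\in\mathcal C_t,\;B\subseteq S}c_BI_t(B).\tag{2}$$

**Algorithm 1: OSB**

Let $q_1$ be uniform on the sets of $K$ users. For $t=1,\dots,T$:

1. Compute $H_t$ and $\mathcal C_t$, and draw $Y_t\sim q_t$.
2. Keep $Y_t\cap H_t$. Replace each other member of $Y_t$ by an independent user $n\notin H_t$, drawn with probability proportional to $q_t[n]$.
3. Shuffle these $K$ entries uniformly to form $S_t$. Play them and observe the gains.
4. For $n\notin H_t$, set
$$\hat f_t(n)=D-\frac{K}{q_t[n]}\big(D-f_t(\{n\})\big)\mathbf 1[n\text{ is played first}].$$
5. For $B\in\mathcal C_t$, with $Z=KDW^2$, set
$$X_t(B)=\sum_{k=1}^{|B|}(-1)^{k+1}\binom Kk f_t(S_t^{(1:k)})\,\mathbf 1[S_t^{(1:k)}\subseteq B],$$
$$\hat g_t(B)=Z-\frac{Z-c_BX_t(B)}{q_t[B]}\,\mathbf 1[B\subseteq Y_t].$$
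6. Set $q_{t+1}(S)\propto q_t(S)\exp(\eta\hat U_t(S))$, where
$$\hat U_t(S)=\sum_{n\in S\setminus H_t}\hat f_t(n)+\sum_{B\in\mathcal C_t,\;B\subseteq S}\hat g_t(B).$$

If step 2 produces a repeated user, its later copies are skipped and assigned gain zero. Unused slots can be filled at the end of the stage, which only increases the spread.

**Theorem 1.** *One stage of OSB takes $O(K^22^KN^K)$ arithmetic operations.*

*Proof.* There are at most $N^K$ seed sets, each with at most $2^K$ subsets. One pass computes all $q_t[B]$. A second pass classifies each subset, evaluates its estimate in $O(K^2)$ operations, and updates the weights. ∎

## V. Regret Analysis

Define the truncated spread
$$\phi_t(S)=\sum_{B\subseteq S,\;1\le|B|\le J}a_{|B|}I_t(B).$$
The analysis uses two conditions on the live-edge graphs, and no other property of the cascade model:

- **(C1)** $\mathbb E\sum_{u\in R_t(n)}|A_t(u)|^{J-1}\le DW$ for all $n,t$.
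- **(C2)** $|\mathbb E\phi_t(S)-\mathbb Ef_t(S)|\le\xi\,\mathbb Ef_t(S)$ for all $t$ and $|S|\le K$, where $0\le\xi\le1$.

With $J=K$ and $a_j=(-1)^{j+1}$, identity (1) gives (C2) with $\xi=0$.

### A. Reduction from Weak Regret to Surrogate Regret

**Definition 3.** The *surrogate regret* of OSB is
$$Reg_U(T)=\max_{|S|=K}\ \mathbb E\sum_{t=1}^T\Big(U_t(S)-\sum_{S'}q_t(S')U_t(S')\Big).$$

Up to the error $\xi$, the surrogate overestimates the spread of every seed set. It is nevertheless accurate on average under $q_t$. This gives the following reduction, proved in Appendix A.

**Theorem 2.** *Under (C1) and (C2),*
$$(1-2\xi)OPT-ALG\le\max\{0,Reg_U(T)\}+3KD\epsilon T.$$

### B. Bounding Weak Regret

For fixed $W$ there are only $O(\epsilon^{-2})$ frequent sets, and consequently only $O(\epsilon^{-3})$ border sets. Balancing $\epsilon T$ against $\sqrt{T\epsilon^{-3}}$ explains the exponent $4/5$. Appendix B proves the resulting bound.

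**Theorem 3.** $Reg_U(T)\le3DK^{3/2}\sqrt{NT\ln N}+11KD\epsilon T$.

Appendix C verifies (C1) and (C2) for subcritical networks and obtains our main guarantees.

**Corollary 1.** *On $\theta$-subcritical IC or LT networks, OSB with suitable inputs satisfies*
$$Reg(T)\le3DK^{3/2}\sqrt{NT\ln N}+C_{K,\theta}\,D\,(\ln N)^{3K}\,T^{4/5}.$$
*On two-sided $\theta$-subcritical IC networks, no bound on the realized spread is needed. The inequality then holds with $D=O_\theta(\ln(NT))$ and an additional term $2$.*

In particular, OSB competes with the actual value of the offline greedy solution, which is the benchmark used in the experiments of [1].

**Corollary 2.** *Consider $\theta$-subcritical LT networks or two-sided $\theta$-subcritical IC networks. For every budget $K$ and every $\delta\in(0,1)$, OSB with suitable inputs satisfies*
$$(1-\delta)OPT-ALG\le3DK^{3/2}\sqrt{NT\ln N}+D\,(K\ln N)^{C_\theta\ln(2/\delta)}\,T^{4/5}.$$

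## VI. Performance Limits

The following bounds hold for all randomized algorithms, with unlimited computation and with adaptivity inside a stage.

### A. Subcritical Networks

**Theorem 4.** *Fix $K\ge3$ and $\theta\in(0,1)$. There is $c>0$ such that the following holds for all sufficiently large $N$ and all $N\le T\le N^5$. For every algorithm, some sequence of two-sided $\theta$-subcritical IC networks with $D=2$ gives*
$$Reg(T)\ge c\big(\sqrt{NT}+T^{4/5}\big).$$

The proof, in Appendix D, hides one triple among $m$ users. The triple has an advantage of order $1/m$ that is invisible unless all three users are seeded. Each of the roughly $m^3$ triples takes about $m^2$ stages to test.

Together, Corollary 1 and Theorem 4 show that in this range the minimax weak regret on two-sided subcritical IC networks is
$$\tilde\Theta\big(\sqrt{NT}+T^{4/5}\big).$$

### B. Critical Networks

**Theorem 5.** *Fix $K\ge2$. There is $c>0$ such that the following holds for all sufficiently large even $N$ and all $T$. For every algorithm, some sequence of weighted cascade networks with $D=N/2$ gives*
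$$Reg(T)\ge c\,D\min\big\{T,\sqrt{N^KT}\big\}.$$
*The same networks give this bound in the LT model.*

The proof is in Appendix E. Exp3 on all seed sets [3] matches this bound up to a logarithmic factor. Consider therefore the number of stages needed to bring the average weak regret below a small constant multiple of $D$. It is $\tilde\Theta(N)$ for every $\theta<1$, and $\tilde\Theta(N^K)$ at $\theta=1$.

## VII. Conclusion

In subcritical networks, marginal gains suffice to compete with the best fixed seed set after a nearly linear number of stages, however the network changes. The price of dropping the greedy factor is a $T^{4/5}$ term that is essentially independent of the network size, and this term is unavoidable. At the critical value, the number of stages jumps to order $N^K$.

We have not determined the minimax rate for $T>N^5$. We also leave open whether a constant ratio above $1-1/e$ is achievable on unrestricted networks with regret polynomial in both $N$ and $K$.

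## Appendix A: Proof of Theorem 2

Fix a stage, condition on the past, and drop the index $t$. Then $q$, $H$ and $\mathcal C$ are fixed, and the live-edge graph is independent of the agent's draws. Define
$$\tilde f(S)=f(S\cap H)+\sum_{n\in S\setminus H}f(\{n\}),\qquad \tilde\phi(S)=\phi(S\cap H)+\sum_{n\in S\setminus H}f(\{n\}).$$
Subadditivity gives $\tilde f\ge f$. By (C2), $|\mathbb E\tilde\phi(S)-\mathbb E\tilde f(S)|\le\xi\,\mathbb E\tilde f(S)$.

*Omitted terms.* The set $S\cap H$ has at most $K^J\le W$ nonempty subsets of size at most $J$. Each infrequent one, say $B'$, contains a border set $B$, and $0\le I(B')\le I(B)$. Put
$$b(S)=\sum_{B\in\partial\mathcal F,\;B\subseteq S}I(B).$$
The infrequent terms of $\phi(S\cap H)$ then have total absolute value at most $Wb(S)$. By (2),
$$\tilde\phi(S)\le U(S)\le\tilde\phi(S)+2Wb(S).\tag{3}$$
In particular, every fixed $S$ satisfies
$$\mathbb EU(S)\ge(1-\xi)\,\mathbb Ef(S).\tag{4}$$

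*Cost of the border.* For each user $n$,
$$\sum_{B\ni n,\;|B|\le J}I(B)=\sum_{u\in R(n)}\#\{B:n\in B\subseteq A(u),\ |B|\le J\}\le\sum_{u\in R(n)}|A(u)|^{J-1}.$$
Border sets have $q[B]<\beta$. Also $|H|\le K/\gamma$, because $\sum_nq[n]=K$. For $Y\sim q$, condition (C1) therefore gives
$$2W\,\mathbb Eb(Y)\le2W\beta\,\frac K\gamma\,DW=2KD\epsilon.\tag{5}$$

*Cost of redrawing.* Let $\ell=|Y\setminus H|$ and $\mu=\mathbb E\ell=\sum_{n\notin H}q[n]$. If $\mu=0$, nothing is redrawn and (6) below is immediate. Otherwise, let $n_1,\dots,n_\ell$ be the redrawn users. Adding them one at a time shows that
$$f(S_t)\ge f(Y\cap H)+\sum_{i=1}^{\ell}\Big(f(\{n_i\})-\sum_w|R(n_i)\cap R(w)|\Big),$$
where $w$ ranges over $Y\cap H$ and $n_1,\dots,n_{i-1}$.

Each $n_i$ equals a given $n\notin H$ with probability $q[n]/\mu$. Hence
$$\mathbb E\sum_if(\{n_i\})=\mathbb E\sum_{n\in Y\setminus H}f(\{n\}).$$
That probability is at most $\gamma/\mu$. Given $Y$ and the earlier draws, (C1) and $J\ge2$ imply
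$$\mathbb E|R(n_i)\cap R(w)|\le\frac\gamma\mu\,\mathbb E\sum_{u\in R(w)}|A(u)|\le\frac{\gamma DW}{\mu}.$$
There are at most $K\ell$ such terms, so
$$\mathbb Ef(S_t)\ge\mathbb E\tilde f(Y)-K\gamma DW=\mathbb E\tilde f(Y)-KD\epsilon.\tag{6}$$

Combining (3), (5) and (6),
$$\mathbb EU(Y)\le(1+\xi)\big(\mathbb Ef(S_t)+KD\epsilon\big)+2KD\epsilon.$$
Sum over the stages and apply (4) to an optimal set:
$$(1-\xi)OPT\le Reg_U(T)+(1+\xi)(ALG+KD\epsilon T)+2KD\epsilon T.$$
Divide by $1+\xi$ and use $(1-\xi)/(1+\xi)\ge1-2\xi$. ∎

## Appendix B: Proof of Theorem 3

Fix a stage, condition on the past and on the live-edge graph, and drop the index $t$.

*Counting the estimated sets.* The sum of $q[B]$ over $1\le|B|\le J$ is at most $W$. Thus
$$|\mathcal F|\le W/\beta=W^4\epsilon^{-2}.$$
No singleton is a border set, since $\beta\le\gamma$. There are at most $|H|^2\le W^3\epsilon^{-2}$ border pairs.

For larger sets we use the Loomis–Whitney inequality [18]. It states that a finite $\mathcal G\subset\mathbb Z^j$ satisfies $|\mathcal G|^{j-1}\le\prod_{i=1}^j|\mathcal G_i|$, where $\mathcal G_i$ is the projection of $\mathcal G$ that deletes coordinate $i$.

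Write the border sets of size $j\ge3$ as increasing tuples. Deleting any coordinate gives a frequent set. If $F_{j-1}$ is the number of frequent sets of size $j-1$, there are therefore at most $F_{j-1}^{j/(j-1)}\le F_{j-1}^{3/2}$ border sets of size $j$. The sum over $j$ is at most $|\mathcal F|^{3/2}$. Altogether,
$$|\mathcal C|\le3W^6\epsilon^{-3}.\tag{7}$$

*Estimates outside the pool.* A user $n\notin H$ is played first with probability $q[n]/K$. Hence $\mathbb E\hat f(n)=f(\{n\})$, and clearly $\hat f(n)\le D$. With $x=D-f(\{n\})\in[0,D]$,
$$\mathbb E\hat f(n)^2=D^2-2Dx+\frac{Kx^2}{q[n]}\le\frac{KD^2}{q[n]}.$$
The last step checks the two endpoints of a convex function of $x$.

*Estimates inside the pool.* Suppose that $B\in\mathcal C$ and $B\subseteq Y$. Each member of $B$ occurs exactly once in the list, because redrawn users lie outside $H$. A given $k$-subset of $B$ occupies the first $k$ positions with probability $1/\binom Kk$. By (1),
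$$\mathbb E[X(B)\mid B\subseteq Y]=I(B),\qquad\text{so}\qquad\mathbb E\hat g(B)=c_BI(B).$$
Moreover $|X(B)|\le KDW$, so $0\le Z-c_BX(B)\le2Z$. It follows that
$$\hat g(B)\le Z,\qquad \mathbb E\hat g(B)^2\le Z^2+\frac{4Z^2}{q[B]}\le\frac{5Z^2}{q[B]}.$$

*The combined estimate.* We have shown that $\mathbb E\hat U(S)=U(S)$ and $\hat U(S)\le KD+WZ\le2KDW^3$. The two sums defining $\hat U(S)$ have at most $K$ and $W$ terms. Cauchy–Schwarz and (7) give
$$\begin{aligned}\mathbb E\sum_Sq(S)\hat U(S)^2&\le2K\sum_{n\notin H}q[n]\,\mathbb E\hat f(n)^2+2W\sum_{B\in\mathcal C}q[B]\,\mathbb E\hat g(B)^2\\&\le2K^2D^2N+10WZ^2|\mathcal C|\le V.\end{aligned}$$

*Exponential weights.* Since $\epsilon\le1$, we have $T\ge K\ln N$. Thus $\eta\le V^{-1/2}$ and $\eta\hat U_t(S)\le1$. Apply $e^x\le1+x+x^2$, valid for $x\le1$, to the normalizing constants in step 6. For every $S$ this yields
$$\sum_t\hat U_t(S)-\sum_t\sum_{S'}q_t(S')\hat U_t(S')\le\frac{K\ln N}{\eta}+\eta\sum_t\sum_{S'}q_t(S')\hat U_t(S')^2.$$
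Take expectations and use $KW^{11}\ln N=\epsilon^5T$:
$$Reg_U(T)\le2\sqrt{TVK\ln N}\le2\sqrt2\,DK^{3/2}\sqrt{NT\ln N}+2\sqrt{30}\,KD\epsilon T.$$
Finally, $2\sqrt2<3$ and $2\sqrt{30}<11$. ∎

## Appendix C: Proofs of Corollaries 1 and 2

Under (C1) and (C2), Theorems 2 and 3 give
$$(1-2\xi)OPT-ALG\le3DK^{3/2}\sqrt{NT\ln N}+14KD\,(KW^{11}\ln N)^{1/5}\,T^{4/5}.\tag{8}$$

We may increase $\theta$ so that $\theta\ge1/4$. Put $y=\theta^{-1/2}$ and $z=ye^{-\theta(y-1)}$. The function $\ln x-\theta(x-1)$ increases on $[1,1/\theta]$, so $1<z<y\le2$.

**Lemma 1.** *In a $\theta$-subcritical IC or LT network, every set $Q$ of users satisfies*
$$\mathbb E\,z^{|\bigcup_{u\in Q}A(u)|}\le y^{|Q|}.$$

*Proof.* Start with $Q$ in a queue. Repeatedly remove a user, reveal its incoming live edges, and enqueue the users not seen before. The number $\nu$ of new users in a step is a sum of independent Bernoulli variables in IC, and a single Bernoulli variable in LT. Its conditional mean is at most $\theta$. Hence its conditional moment satisfies $\mathbb Ey^\nu\le e^{\theta(y-1)}=y/z$.

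Therefore $z^{\#\text{removed}}\,y^{\#\text{queued}}$ is a supermartingale. The search ends within $N$ steps, and comparing the initial and final values proves the claim. ∎

*Verifying (C1).* Let $L=\log_z(yN^J)$, which is at least $2$. Lemma 1 gives $\Pr[|A(u)|>L]\le N^{-J}$. Consequently,
$$\mathbb E\sum_{u\in R(n)}|A(u)|^{J-1}\le DL^{J-1}+N\cdot N^{J-1}\cdot N^{-J}\le DL^J.$$
So (C1) holds with $W=(KL)^J$, where $L=O_\theta(J\ln N)$.

**Proof of Corollary 1.** Take $J=K$ and $a_j=(-1)^{j+1}$, so that $\xi=0$. The first claim follows from (8), because $(11K+1)/5\le3K$.

For two-sided IC networks, apply Lemma 1 to the reversed graph and put $D=\lceil\log_z(yN^2T^2)\rceil$. With probability at least $1-1/(NT)$, every $|R_t(n)|$ is at most $D$.

Replace each live-edge graph that violates this bound by the empty graph. The sets $A_t(u)$ can only shrink, so the verification of (C1) still applies, and the first claim holds for the modified sequence. Couple the runs on the two sequences. Since total rewards lie in $[0,NT]$, the replacement changes each of $OPT$ and $ALG$ by at most $1$. ∎

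**Lemma 2.** *For every $J$ there are $a_1,\dots,a_J\in[-1,1]$ such that, for all integers $x\ge1$,*
$$\Big|1-\sum_{j=1}^Ja_j\binom xj\Big|\le\frac{z^{x-J}}{z-1}.$$

*Proof.* Let $k$ be binomial with parameters $J$ and $1-z^{-2}$, and set $a_j=(-1)^{j+1}\Pr[k\ge j]$. We have $\sum_{j=0}^k(-1)^j\binom xj=(-1)^k\binom{x-1}k$. Together with Cauchy's formula, this gives
$$1-\sum_{j=1}^Ja_j\binom xj=\mathbb E\Big[(-1)^k\binom{x-1}{k}\Big]=\frac1{2\pi i}\oint_{|w|=z}\frac{w^{x-1}}{w-1}\Big(\frac{wz^{-2}-1}{w-1}\Big)^Jdw.$$
On the contour, $|wz^{-2}-1|=|w-1|/z$ and $|w-1|\ge z-1$. The bound follows. ∎

**Proof of Corollary 2.** Fix a stage and a set $S$, and put $x_u=|A(u)\cap S|$. We claim that
$$\sum_u\mathbb E\big[z^{x_u}\mathbf 1[x_u\ge1]\big]\le\frac{y}{1-\sqrt\theta}\,\mathbb Ef(S).\tag{9}$$

In the LT model, $A(u)$ is explored along a single backward path. After reaching a new member of $S$, the path continues with probability at most $\theta$. Hence $\Pr[x_u\ge k]\le\theta^{k-1}\Pr[x_u\ge1]$. Summing over $k$, with $z\le y$ and $z\theta\le\sqrt\theta$, gives (9).

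In the two-sided IC model, fix $n\in S$. The probabilities of being live sum to at most $\theta^\ell$ over the simple paths of length $\ell$ starting at $n$. Suppose such a path ends at $u$ and is live. Then $A(u)$ is the set of users that can reach the path. This set does not depend on the path's own edges, so Lemma 1 bounds its conditional moment by $y^{\ell+1}$. Therefore
$$\sum_u\mathbb E\big[z^{|A(u)|}\mathbf 1[n\in A(u)]\big]\le\sum_{\ell\ge0}\theta^\ell y^{\ell+1}=\frac y{1-\sqrt\theta}.$$
Summing over $n\in S$ and using $|S|\le f(S)$ proves (9).

Now $\phi(S)=\sum_u\sum_ja_j\binom{x_u}j$. By Lemma 2 and (9), condition (C2) holds with $\xi=\delta/2$ for some $2\le J=O_\theta(\ln(2/\delta))$. If this $J$ exceeds $K$, use $J=K$ and the exact coefficients instead. In either case $W\le(K\ln N)^{O_\theta(\ln(2/\delta))}$, and (8) completes the proof. ∎

## Appendix D: Proof of Theorem 4

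A *record* $o$ of a stage consists of its ordered seeds and their gains. For a distribution $P$ on networks, let $P(o)$ be the probability that these seeds produce these gains. Both the network and its live edges are random here. A deterministic adaptive strategy produces each record consistent with its choices with probability exactly $P(o)$.

**Lemma 3.** *Let $P_0,P_1,\dots,P_M$ be distributions on networks in which $K$ seeds always have spread at most $r$. Say that each record "touches" at most $\kappa$ of the indices $1,\dots,M$. Suppose that, for some $v$ and some $\alpha,\rho>0$:*

1. *Under $P_0$, no strategy earns more than $v$ in expectation in one stage.*
2. *For each $i$, some fixed seed set earns $v$ under $P_0$ and at least $v+\alpha\rho r$ under $P_i$.*
3. *For all $i$ and $o$, $\;|P_i(o)-P_0(o)|\le\rho P_0(o)\,\mathbf 1[o\text{ touches }i]$.*

*If $M\ge4\kappa/\alpha$, then every algorithm has, on some sequence of these networks,*
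$$Reg(T)\ge\frac{\alpha r}2\min\Big\{\rho T,\ \frac T2,\ \frac\alpha4\sqrt{MT/\kappa}\Big\}.$$

*Proof.* Let $\lambda=\min\{\rho,\frac12,\frac\alpha4\sqrt{M/(\kappa T)}\}$. Replace each $P_i$ by the mixture $P_0+(\lambda/\rho)(P_i-P_0)$. The hypotheses then hold with $\lambda$ in place of $\rho$.

Write $\mathbb E_i$ for expectation when each stage's network is drawn independently from $P_i$. Include the algorithm's random bits in the history. Given the history, let $\tau_{i,t}$ be the probability that the strategy of stage $t$ would touch $i$ under $P_0$. Since $\sum_i\tau_{i,t}\le\kappa$, some $i$ satisfies $\mathbb E_0\sum_t\tau_{i,t}\le\kappa T/M$.

The conditional relative entropy of one stage is at most
$$\sum_o\frac{(P_0(o)-P_i(o))^2}{P_i(o)}\le2\lambda^2\tau_{i,t},$$
where the sum is over the possible records consistent with the strategy. By the chain rule and Pinsker's inequality, the two laws of the whole history are within total variation distance $\lambda\sqrt{\kappa T/M}\le\alpha/4$. Hence
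$$\mathbb E_i\sum_t\tau_{i,t}\le\frac{\kappa T}M+\frac{\alpha T}4\le\frac{\alpha T}2.$$

By hypotheses 1 and 3, the conditional expected reward of stage $t$ under $P_i$ is at most $v+\lambda r\tau_{i,t}$. By hypothesis 2, a fixed set earns at least $v+\alpha\lambda r$ per stage. The weak regret averaged over network sequences is therefore at least $\alpha\lambda rT/2$. Some sequence has at least this regret. ∎

We apply the lemma twice, with $p=\theta/3$ and $r=2K$. Below, all constants depend only on $K$ and $\theta$.

**The term $\sqrt{NT}$.** Take $M=\lfloor N/2\rfloor$ sources, each with one edge of probability $p$ to its own target. This network is $P_0$. In $P_i$, the edge of source $i$ has probability $2p$. A record touches $i$ if source $i$ is seeded.

The hypotheses hold with $v=K(1+p)$, $\kappa=K$, $\rho=1$ and $\alpha=p/(2K)$. Since $T\ge N$, the regret is $\Omega(\sqrt{NT})$.

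**The term $T^{4/5}$.** Let $m$ be the largest multiple of $4$ not exceeding $T^{1/5}/2$. Then $2m\le N$, and $m$ is large when $N$ is large. Use $m$ sources and $m$ targets, and leave all other users isolated.

A partition $\Pi$ of the sources into blocks of size at most three defines a random network. Assign the blocks to distinct targets uniformly at random. Give each source one edge, of probability $p$, to the target of its block. Every such network is two-sided $\theta$-subcritical and has $D=2$.

Under $P_0$, the partition is uniform among those with $m/4$ pairs and $m/2$ singletons. Fix a triple $B=\{i,j,k\}$ of sources. The probability that $\{i,j\}$ and $\{k\}$ are both blocks is
$$\pi=\frac{m}{4(m-1)(m-2)}\ge\frac1{4m}.$$
Given this event, the partition of the other sources has a law $\nu$ that is the same for all three ways of splitting $B$. Define
$$P_B=P_0+\pi\big(\langle ijk\rangle-\langle ij|k\rangle-\langle ik|j\rangle-\langle jk|i\rangle+2\langle i|j|k\rangle\big)\otimes\nu,\tag{10}$$
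where angle brackets denote point masses on partitions of $B$. The coefficients sum to zero, and the subtracted mass is present in $P_0$. Hence $P_B$ is a probability distribution.

A record touches $B$ if all three of its members are seeded. Thus $M=\binom m3$ and $\kappa=\binom K3$.

*Hypothesis 1.* Let $v$ be the expected spread of any $K$ sources under $P_0$. Renaming sources does not change $P_0(o)$, so we may assume that a strategy uses sources in the order $1,2,\dots$. Its spread is then at most $K$ plus the number of targets reached from sources $1,\dots,K$. This quantity has mean $v$.

*Hypothesis 2.* Take any $K$ sources that include $B$. In (10), the contributions of blocks outside $B$ cancel. The expected spread therefore increases by
$$\pi\Big[\big(1-(1-p)^3\big)-3\big(1-(1-p)^2+p\big)+6p\Big]=\pi p^3.$$

*Hypothesis 3.* The probability of a record given $\Pi$ depends only on the restriction of $\Pi$ to the seeded sources. Deleting any member of $B$ sends the signed measure in (10) to zero. So $P_B(o)=P_0(o)$ unless $o$ touches $B$.

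For the remaining records we show that every partition $\Pi$ satisfies
$$\Pr[o\mid\Pi]\le C_1P_0(o),\qquad C_1=4(K/p)^K.\tag{11}$$
Let $d$ be the number of seeded targets that have gain zero in $o$. Each of them must be assigned to one of the at most $K$ blocks that contain a seeded source. Hence $\Pr[o\mid\Pi]\le(K/m)^d$.

If this probability is positive, fix a realization that produces $o$. In it, the $d$ targets are activated by $d$ distinct earlier sources, each with gain two. Under $P_0$, require the following in turn:

- The seeded sources lie in distinct blocks. This has probability at least $1/2$ for large $m$.
- Those $d$ sources receive the same targets as in the fixed realization. This has conditional probability at least $m^{-d}$.
- All other seeded sources receive unseeded targets. This has conditional probability at least $1/2$ for large $m$.
- Among the seeded sources, exactly those with gain two in $o$ have live edges. This has probability at least $p^K$.

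Together these events produce $o$. Thus $P_0(o)\ge p^Km^{-d}/4$, which proves (11).

The positive and negative parts of the perturbation in (10) each have mass $3\pi$. So hypothesis 3 holds with $\rho=3C_1\pi$, and hypothesis 2 holds with $\alpha=p^3/(6KC_1)$. Lemma 3 now gives
$$Reg(T)=\Omega\big(\min\{T/m,\sqrt{m^3T}\}\big)=\Omega(T^{4/5}).$$
The larger of the two lower bounds is at least half their sum. ∎

## Appendix E: Proof of Theorem 5

Let $N=2m$, and arrange the users in pairs $\{i,i'\}$ for $i=1,\dots,m$. Given a set $A$ of $m$ users, place a directed cycle through $A$ with all probabilities equal to one, and isolate the other users. Every indegree is at most one. This is therefore a weighted cascade network, and its IC and LT cascades coincide. The spread is
$$f(S)=m\,\mathbf 1[S\cap A\ne\emptyset]+|S\setminus A|.$$

Under $P_0$, the set $A$ is uniform. Let $x$ be its indicator vector. For each $K$-set $B\subseteq\{1,\dots,m\}$, let $P_B$ have density $1-\chi_B$ with respect to $P_0$, where
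$$\chi_B=\prod_{i\in B}(x_{i'}-x_i).$$
Swapping $i$ and $i'$, for any $i\in B$, preserves $P_0$ and changes the sign of $\chi_B$. Since also $|\chi_B|\le1$, this is a probability density.

A record touches $B$ if its seeds meet every pair indexed by $B$, so $\kappa=1$. The gains depend only on the values of $x$ at the seeds. If the record misses one of these pairs, swapping that pair shows that $P_B(o)=P_0(o)$. Hypothesis 3 of Lemma 3 therefore holds with $\rho=1$.

By symmetry, all strategies have the same expected reward $v$ under $P_0$. This gives hypothesis 1.

Finally, consider the seed set $B$. Since $K\ge2$, swapping also shows that each single coordinate of $x$ has the same law under $P_B$ and $P_0$. Hence $\mathbb E|B\setminus A|$ is unchanged. For $m\ge2K$, the probability that $B$ meets $A$ increases by
$$\mathbb E_0\big[\chi_B\mathbf 1[B\cap A=\emptyset]\big]=P_0\big(x_i=0\text{ and }x_{i'}=1\text{ for all }i\in B\big)\ge\Big(\frac{m-K}{2m}\Big)^{2K}\ge16^{-K}.$$
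So hypothesis 2 holds with $r=N$ and $\alpha=16^{-K}/2$. Lemma 3, with $M=\binom mK$, gives
$$Reg(T)=\Omega\big(N\min\{T,\sqrt{N^KT}\}\big).\qquad∎$$
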